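# A Short Convergence Proof for the Alternating Direction Approximate Newton Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The alternating direction approximate Newton (ADAN) algorithm of Hager, Ngo, Yashtini, and Zhang minimizes $\phi(Bu)+\frac12\|Au-f\|^2$, where $A$ and $B$ are matrices and $\phi$ is a real-valued convex function. Its authors proved that the primal and dual iterates converge whenever a minimizer exists. A short, self-contained proof of their theorem is given. The split variable and the multiplier are merged into the classical Douglas–Rachford variable. A single identity then shows that, after finitely many iterations, a weighted distance to each solution decreases by at least half the squared length of the step, the distance also being squared. No hypothesis is added, and the range $1/2<\gamma<1$ for the stepsize parameter widens to $1/2\leqslant\gamma<1$.

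**Keywords** Convex optimization · Alternating direction method of multipliers · Variable metric · Fejér monotonicity · Global convergence

**Mathematics Subject Classification** 90C25 · 65K05 · 65J22

## 1 Introduction

This paper concerns the regularized least squares problem

$$\min_{u\in\mathbb C^N}\ \phi(Bu)+\frac12\|Au-f\|^2, \tag{1.1}$$

with $A\in\mathbb C^{M\times N}$, $B\in\mathbb C^{m\times N}$, $f\in\mathbb C^M$, and a convex function $\phi\colon\mathbb C^m\to\mathbb R$. Treating $Bu$ as a separate unknown turns (1.1) into

$$\min_{u,w}\ \phi(w)+\frac12\|Au-f\|^2\quad\text{s.t.}\quad w=Bu. \tag{1.2}$$

For a penalty $\rho>0$ and a multiplier estimate $b^k$, an iteration of the alternating direction method of multipliers (ADMM) [7, 9] minimizes

$$\Psi_k(u)=\frac12\|Au-f\|^2+\frac\rho2\|Bu-w^k+\rho^{-1}b^k\|^2 \tag{1.3}$$

and then updates $w$ and $b$. When $A$ is large and dense, as in parallel magnetic resonance imaging, this minimization dominates the cost.

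Bregman operator splitting [15] lowers the cost by replacing $A^*A$ in the Hessian of (1.3) with a fixed multiple of the identity. The variant in [5] selects the multiple by a line search that starts from the Barzilai–Borwein (BB) value [2]. The ADAN algorithm of Hager, Ngo, Yashtini, and Zhang [11] keeps the BB value and damps the resulting step by an explicit factor. The main result of that paper [11, Theorem 3.2] says that if (1.1) has a solution, then the iterates converge to a solution of (1.2) and an associated multiplier.

We give a shorter proof of this theorem. The original argument tests three error equations separately and recombines the resulting squares. Here the iteration is written in terms of $u^k$ and $z^k=w^k+\rho^{-1}b^k$, and only one equation is tested. The resulting estimate controls the whole step, so the passage to the limit takes a few lines. The variable $z^k$ is classical: it underlies the Douglas–Rachford interpretation of ADMM due to Gabay [8] and Eckstein and Bertsekas [7]. The closest general convergence result that we know is that of Banert, Boţ, and Csetnek [1] for variable metric ADMM. It requires a lower bound on the metric that ADAN need not satisfy.

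Section 2 recalls the algorithm, and Sect. 3 contains the proof. Section 4 compares the proof with earlier ones and identifies the borrowed ideas.

### 1.1 Notation

We regard $\mathbb C^n$ as a real Euclidean space with inner product $\langle x,y\rangle=\operatorname{Re}x^*y$, where $^*$ is the conjugate transpose. Matrices carry the spectral norm. For Hermitian matrices, $P\succeq Q$ means that $P-Q$ is positive semidefinite, and $\|x\|_P^2=\langle x,Px\rangle$.

Three textbook facts about a convex function $\phi\colon\mathbb C^m\to\mathbb R$ are used.

**(F1)** The subdifferential of the objective in (1.1) is $B^*\partial\phi(Bu)+A^*(Au-f)$ [14, Theorems 23.8 and 23.9]. Hence $u$ solves (1.1) if and only if there are $w$ and $b$ such that

$$Bu=w,\qquad A^*(Au-f)+B^*b=0,\qquad b\in\partial\phi(w). \tag{1.4}$$

Such a triple $(u,w,b)$ is called a KKT point.

**(F2)** If $b\in\partial\phi(w)$ and $b'\in\partial\phi(w')$, then $\langle b-b',w-w'\rangle\geqslant0$. This is the sum of two subgradient inequalities.

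**(F3)** The function $w\mapsto\phi(w)+\frac\rho2\|w-z\|^2$ has a unique minimizer $p(z)$, and $\rho(z-p(z))\in\partial\phi(p(z))$ [14, Theorem 31.5]. By (F2), $\|p(z)-p(z')\|^2\leqslant\langle z-z',p(z)-p(z')\rangle$, so $p$ is continuous.

## 2 The ADAN Algorithm

The gradient of $\Psi_k$ at $u^k$ is

$$g_k=A^*(Au^k-f)+\rho B^*(Bu^k-w^k+\rho^{-1}b^k). \tag{2.1}$$

The following is Algorithm 1 of [11], except that we also admit $\gamma=1/2$ and omit the stopping test, so that the sequence of iterates is infinite.

**Algorithm 1 (ADAN)** Choose $1/2\leqslant\gamma<1<\tau$, $\rho>0$, $0<\delta_{\min}\leqslant\delta_0$, and any $u^1,w^1,b^1$. Put $\sigma_0=0$ and $\sigma_{\max}=1$. For $k=1,2,\ldots$, perform these steps.

**Step 1** If $g_k=0$, put $u^{k+1}=u^k$, $\delta_k=\delta_{k-1}$, $\sigma_k=\sigma_{k-1}$, and go to Step 5. If $g_k\neq0$, compute

$$\delta_k=\max\left\{\delta_{\min},\frac{\|A(u^k-u^{k-1})\|^2}{\|u^k-u^{k-1}\|^2}\right\},\qquad d_k=-(\delta_kI+\rho B^*B)^{-1}g_k,$$

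$$\bar\sigma_k=2(1-\gamma)\,\frac{\delta_k\|d_k\|^2+\rho\|Bd_k\|^2}{\|Ad_k\|^2+\rho\|Bd_k\|^2},\qquad \sigma_k=\min\{\sigma_{\max},\bar\sigma_k\}.$$

**Step 2** Multiply $\delta_{\min}$ by $\tau$ if $\delta_k\sigma_{k-1}>\delta_{k-1}\sigma_k$ and $\delta_k>\max\{\delta_{\min},\delta_{k-1}\}$.

**Step 3** Divide $\sigma_{\max}$ by $\tau$ if $\sigma_k<\min\{\sigma_{\max},\sigma_{k-1}\}$.

**Step 4** $u^{k+1}=u^k+\sigma_kd_k$.

**Step 5** $w^{k+1}=p(Bu^{k+1}+\rho^{-1}b^k)$.

**Step 6** $b^{k+1}=b^k+\rho(Bu^{k+1}-w^{k+1})$.

Call iteration $k$ *idle* if $g_k=0$, and *active* otherwise. In an active iteration $\langle g_k,d_k\rangle<0$, so by (2.1) the vectors $Ad_k$ and $Bd_k$ cannot both vanish. Thus $\bar\sigma_k$ is well defined and $0<\sigma_k\leqslant1$.

The BB quotient in Step 1 is undefined when $k=1$ and just after an idle iteration. In these cases we allow any $\delta_k$ that satisfies

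$$\delta_{\min}\leqslant\delta_k\leqslant\max\{\delta_{\min},L\}, \tag{2.2}$$

where $L\geqslant\max\{\delta_0,\|A\|^2\}$ is a fixed constant and $\delta_{\min}$ has its current value. For example, one may take $\delta_k=\delta_{\min}$ or $\delta_k=\max\{\delta_{\min},\delta_{k-1}\}$. Since the BB quotient never exceeds $\|A\|^2$, the bounds (2.2) hold in Step 1 of every active iteration.

## 3 Convergence Analysis

For $\gamma>1/2$, the following result is Theorem 3.2 of [11].

**Theorem 3.1** *Let $\phi\colon\mathbb C^m\to\mathbb R$ be convex, and suppose that (1.1) has a solution. For any parameters and starting point allowed in Algorithm 1, the iterates $(u^k,w^k,b^k)$ converge to a KKT point $(u^\infty,w^\infty,b^\infty)$. In particular, $u^\infty$ solves (1.1) and $(u^\infty,w^\infty)$ solves (1.2).*

Let $\bar\delta$ be the initial value of $\delta_{\min}$. In an active iteration, define

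$$P_k=\frac{\delta_k}{\sigma_k}I+\rho\left(\frac1{\sigma_k}-1\right)B^*B. \tag{3.1}$$

In an idle iteration, put $P_k=P_{k-1}$, where $P_0=\bar\delta I$. Then $P_k\succeq\bar\delta I$ for all $k$. The tests in Steps 2 and 3 enter the proof only through the next lemma.

**Lemma 3.2** *There is an index $K\geqslant2$ such that $P_k\succeq P_{k+1}$ for all $k\geqslant K$.*

*Proof* We may assume that infinitely many iterations are active, since otherwise $P_k$ is eventually constant. By (2.2), Step 2 can increase $\delta_{\min}$ only when $\delta_{\min}<L$. Step 3 can decrease $\sigma_{\max}$ only when

$$\sigma_{\max}>\bar\sigma_k\geqslant\frac{2(1-\gamma)\bar\delta}{\|A\|^2+\rho\|B\|^2}>0.$$

Each change is by the factor $\tau>1$, so there are finitely many changes.

Let $j<k$ be consecutive active iterations that come after all the changes. Then $\delta_{k-1}=\delta_j\geqslant\delta_{\min}$ and $\sigma_{k-1}=\sigma_j\leqslant\sigma_{\max}$. Since the test in Step 3 fails, $\sigma_k\geqslant\sigma_j$. Since the test in Step 2 fails, either $\delta_k/\sigma_k\leqslant\delta_j/\sigma_j$ or $\delta_k\leqslant\delta_j$, and the second alternative now implies the first. Neither coefficient in (3.1) increases, so $P_k\preceq P_j=P_{k-1}$. ∎

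*Proof of Theorem 3.1* Set

$$z^k=w^k+\rho^{-1}b^k,\qquad x^k=(u^k,z^k),\qquad G_k=\operatorname{diag}(P_k,\rho I).$$

Step 6 reads

$$Bu^{k+1}=z^{k+1}-\rho^{-1}b^k. \tag{3.2}$$

Hence Step 5 and (F3) give $w^k=p(z^k)$ and $b^k\in\partial\phi(w^k)$ for $k\geqslant2$. In every iteration $(P_k+\rho B^*B)(u^{k+1}-u^k)=-g_k$. By (2.1) and (3.2), this is

$$P_k(u^{k+1}-u^k)+A^*(Au^k-f)+\rho B^*(z^{k+1}-w^k)=0. \tag{3.3}$$

In an active iteration, $\sigma_k\leqslant\bar\sigma_k$ and $2(1-\gamma)\leqslant1$ yield $\|Ad_k\|^2+\rho\|Bd_k\|^2\leqslant\|d_k\|_{P_k}^2+\rho\|Bd_k\|^2$. Therefore

$$\|A(u^{k+1}-u^k)\|^2\leqslant\|u^{k+1}-u^k\|_{P_k}^2, \tag{3.4}$$

and this holds trivially in an idle iteration.

The rest of the argument has two parts. We first bound the distance to an arbitrary KKT point, and then apply the bound to a cluster point of the iterates.

**Part 1** Let $(\bar u,\bar w,\bar b)$ be any KKT point; one exists by (F1). Put $\bar z=\bar w+\rho^{-1}\bar b$ and $\bar x=(\bar u,\bar z)$. A subscript $e$ denotes the error relative to this point, as in $u_e^k=u^k-\bar u$.

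By (1.4), the constant sequence $(\bar u,\bar w,\bar b,\bar z)$ satisfies (3.2) and (3.3). The errors therefore satisfy the same equations with $f=0$. Take the inner product of the error form of (3.3) with $u_e^{k+1}$. By (3.2), its last term contributes

$$\rho\langle z_e^{k+1}-\rho^{-1}b_e^k,\ z_e^{k+1}-w_e^k\rangle=\rho\langle z_e^{k+1},z^{k+1}-z^k\rangle+\langle b_e^k,w_e^k\rangle,$$

where we used $w_e^k+\rho^{-1}b_e^k=z_e^k$. We arrive at the identity

$$\langle x_e^{k+1},G_k(x^{k+1}-x^k)\rangle=-\langle Au_e^{k+1},Au_e^k\rangle-\langle b_e^k,w_e^k\rangle. \tag{3.5}$$

Let $k\geqslant K$. By (F2), $\langle b_e^k,w_e^k\rangle\geqslant0$. The elementary inequality $-\langle a,c\rangle\leqslant\frac14\|a-c\|^2$ and (3.4) then bound the right side of (3.5) by

$$\tfrac14\|A(u^{k+1}-u^k)\|^2\leqslant\tfrac14\|x^{k+1}-x^k\|_{G_k}^2.$$

Expanding the square of $x_e^k=x_e^{k+1}-(x^{k+1}-x^k)$ and using $G_k\succeq G_{k+1}$ from Lemma 3.2, we obtain

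$$\|x^k-\bar x\|_{G_k}^2\ \geqslant\ \|x^{k+1}-\bar x\|_{G_{k+1}}^2+\tfrac12\|x^{k+1}-x^k\|_{G_k}^2,\qquad k\geqslant K. \tag{3.6}$$

**Part 2** For $k\geqslant K$ we have $G_K\succeq G_k\succeq\min\{\bar\delta,\rho\}I$. So (3.6) shows that $x^k$ is bounded and that $x^{k+1}-x^k\to0$. Choose a subsequence along which $x^k$, and hence $x^{k+1}$, tends to a limit $x^\infty=(u^\infty,z^\infty)$. Along this subsequence, (F3) gives

$$w^k\to w^\infty:=p(z^\infty),\qquad b^k\to b^\infty:=\rho(z^\infty-w^\infty)\in\partial\phi(w^\infty).$$

Since $P_k$ is bounded, (3.2) and (3.3) become $Bu^\infty=w^\infty$ and $A^*(Au^\infty-f)+B^*b^\infty=0$ in the limit. Thus $(u^\infty,w^\infty,b^\infty)$ is a KKT point, and we may take $\bar x=x^\infty$ in (3.6).

The numbers $\|x^k-x^\infty\|_{G_k}$ are then nonincreasing for $k\geqslant K$ and tend to zero along a subsequence. Hence the whole sequence $x^k$ tends to $x^\infty$. It follows that $w^k=p(z^k)\to w^\infty$ and $b^k=\rho(z^k-w^k)\to b^\infty$. By (F1), $u^\infty$ solves (1.1), and so $(u^\infty,w^\infty)$ solves (1.2). ∎

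## 4 Comparison with Earlier Analyses

### 4.1 The Original Proof

Lemma 3.2 condenses Lemmas 3.3 and 3.4 and Corollary 3.5 of [11], and its counting idea comes from there. One crude bound on $\bar\sigma_k$ replaces the three cases treated in that paper. Uniform bounds on $\delta_k$ and $1/\sigma_k$ need no separate proof, because $P_k\preceq P_K$ for $k\geqslant K$.

The larger saving is in the main argument, displays (3.11)–(3.37) of [11]. Three pieces of work disappear.

1. The original proof tests three error equations, polarizes the cross terms, and compares two weights $M_k$ and $N_k$ for the error in $u$. Here there is one tested equation, one weight, and one expansion of a square. The cross terms collapse in (3.5) because monotonicity is applied to the old pair $(w^k,b^k)$, while the new pair appears only through $z^{k+1}$.
2. The original proof shows in turn that the increments of $u^k$, $w^k$, and $b^k$ tend to zero. Here the remainder in (3.6) is already the increment of the whole state.
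3. The original proof carries a sequence of subgradients and invokes local boundedness and closedness of $\partial\phi$. Here $w^k$ and $b^k$ are continuous functions of $z^k$.

The restriction $\gamma>1/2$ enters [11] through a factor $2\gamma-1$ in the guaranteed decrease. No such factor appears in (3.6). When $\gamma=1/2$, the number $\bar\sigma_k$ minimizes $\sigma\mapsto\Psi_k(u^k+\sigma d_k)$, so Theorem 3.1 also covers the exact line search capped at $\sigma_{\max}$.

### 4.2 General Results on ADMM

Equation (3.3) identifies ADAN as an instance of the variable metric scheme in [1, Algorithm 7], with metric $P_k$. The convergence result [1, Theorem 15] requires at least $P_k\succeq\frac12\|A\|^2I$, and ADAN can violate this in every iteration. For example, let $A=\operatorname{diag}(1,10)$, $B=I$, $\phi=0$, $f=0$, $\gamma=3/4$, and $\rho=\delta_{\min}=\delta_0=\delta_1=1$. Start from $u^1=w^1=(1,0)$ and $b^1=0$. Then $u^k=((3/4)^{k-1},0)$ and $P_k=3I$ for all $k\geqslant1$, whereas $\frac12\|A\|^2=50$. Our proof needs only (3.4), which concerns the step actually taken. Like the proof in [11], the one in [1] keeps three variables and polarizes their cross terms separately.

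Gu and Yamashita [10] allow indefinite variable proximal terms, again under matrix inequalities. Chen [4] analyzes a related damped Newton scheme for Poisson deblurring, using an analogue of $P_k$, three tested equations, and a global curvature bound. Conditions along the iterates are used by Hager and Zhang [12] and by Jang, Sun, Yin, and Ryu [13], but for algorithms with different updates.

The individual tools of Sect. 3 are known. The variable $z^k$ comes from [7, 8], and Bredies and Sun [3] give a related proximal point analysis of ADMM with fixed preconditioners. The bound on $-\langle Au_e^{k+1},Au_e^k\rangle$ is a quadratic version of the usual cocoercivity estimate; compare [1]. Part 2 is the standard conclusion for a Fejér monotone sequence in a variable metric [6], and [11] also ends by taking a cluster point as the reference solution. Our contribution is the reduction of ADAN to (3.4) and (3.5), after which these tools finish the proof.

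## 5 Conclusion

For a real-valued convex $\phi$ and a solvable problem (1.1), the convergence of ADAN rests on three observations. The safeguards make the metric $P_k$ eventually nonincreasing. The stepsize rule makes $P_k$ dominate $A^*A$ along each step. Identity (3.5) converts these two properties into Fejér monotonicity of $(u^k,\,w^k+\rho^{-1}b^k)$. The argument uses no rank, coercivity, or uniqueness assumption, and it holds for $1/2\leqslant\gamma<1$.

## References

[1] Banert, S., Boţ, R.I., Csetnek, E.R.: Fixing and extending some recent results on the ADMM algorithm. arXiv:1612.05057 (numbering as in the version dated May 2017)

[2] Barzilai, J., Borwein, J.M.: Two point step size gradient methods. IMA J. Numer. Anal. **8**, 141–148 (1988)

[3] Bredies, K., Sun, H.: A proximal point analysis of the preconditioned alternating direction method of multipliers. J. Optim. Theory Appl. **173**, 878–907 (2017)

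[4] Chen, D.-Q.: Inexact alternating direction method based on Newton descent algorithm with application to Poisson image deblurring. arXiv:1412.4433 (2014)

[5] Chen, Y., Hager, W.W., Yashtini, M., Ye, X., Zhang, H.: Bregman operator splitting with variable stepsize for total variation image reconstruction. Comput. Optim. Appl. **54**, 317–342 (2013)

[6] Combettes, P.L., Vũ, B.C.: Variable metric quasi-Fejér monotonicity. Nonlinear Anal. **78**, 17–31 (2013)

[7] Eckstein, J., Bertsekas, D.: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. **55**, 293–318 (1992)

[8] Gabay, D.: Applications of the method of multipliers to variational inequalities. In: Fortin, M., Glowinski, R. (eds.) Augmented Lagrangian Methods, pp. 299–331. North-Holland, Amsterdam (1983)

[9] Gabay, D., Mercier, B.: A dual algorithm for the solution of nonlinear variational problems via finite-element approximations. Comput. Math. Appl. **2**, 17–40 (1976)

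[10] Gu, Y., Yamashita, N.: Alternating direction method of multipliers with variable metric indefinite proximal terms for convex optimization. arXiv:1906.12112 (2019)

[11] Hager, W., Ngo, C., Yashtini, M., Zhang, H.-C.: An alternating direction approximate Newton algorithm for ill-conditioned inverse problems with application to parallel MRI. J. Oper. Res. Soc. China **3**, 139–162 (2015)

[12] Hager, W.W., Zhang, H.: Inexact alternating direction multiplier methods for separable convex optimization. arXiv:1604.02494 (2016)

[13] Jang, U., Sun, K., Yin, W., Ryu, E.K.: ALiA: adaptive linearized ADMM. arXiv:2602.15000 (2026)

[14] Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

[15] Zhang, X., Burger, M., Osher, S.: A unified primal–dual algorithm framework based on Bregman iteration. J. Sci. Comput. **46**, 20–46 (2011)
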